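# A square-root law for the stable throughput and Shannon capacity of random access multicast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how far the stable throughput region of a random access multicast system can extend beyond its Shannon capacity region. The system has $N$ sources with independent arrivals and fixed transmission probabilities, $M$ destinations, and independent erasure links on which interference never improves reception. We consider two policies: retransmissions, and random linear coding in which a source waits for a full block of packets. We first show that under either policy the stable throughput region lies within $O(\sqrt N)$ times the capacity region. We then construct channels with one destination and equal Bernoulli arrival rates on which both policies exceed the capacity by a factor $\Omega(\sqrt N)$. Finally, we show that the largest stable throughput gain of random linear coding over retransmissions, taken over all channels and blocklengths, is $\Theta(\sqrt N(1+\log M))$. The coding gain is therefore unbounded even for a single destination.

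## I. Introduction

How well does the Shannon capacity of a channel predict the traffic that buffered sources can send over it? On a single erasure link the prediction is exact. If a packet gets through with probability $q$, then the capacity is $q$ packets per slot. A sender that repeats lost packets is stable at every lower arrival rate, and coding over the queued packets gains nothing.

For random access the question is harder, because the service that one queue receives depends on which other queues are empty. The stability problem was posed by Tsybakov and Mikhailov [2]. The capacity region of the collision channel was found by Massey and Mathys [3] and by Hui [4]. The two regions agree for two sources [5], for a particular correlated arrival process [6], and asymptotically for many sources with small rates [7]. Luo and Ephremides [8] considered channels with multipacket reception (MPR), and showed that equality of the regions would follow from a conjectured monotonicity property. Exact stability conditions for any number of queues appear in [9] and [10], but they involve joint queue distributions that are not known in general.

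Shrader and Ephremides [1] made the comparison for multicast, with two sources and two destinations. They found that retransmissions fall short of the capacity, and that random linear coding approaches it from below as the blocklength grows. For one source and $M$ destinations, the gain of coding over retransmissions is known to be of order $\log M$ [11], and blocklengths of order $\log M$ are needed to keep the throughput from vanishing [12]. These results suggest that capacity is an outer bound on stable throughput, and that the benefit of coding is governed by the number of destinations.

In this work we keep the independent erasure links and fixed transmission probabilities of [1] and allow $N$ sources. We show that both suggestions then fail by a factor that can be of order $\sqrt N$, but no larger.

- On every such channel, and for a class of policies that includes both of those in [1], the stable throughput is at most $O(\sqrt N)$ times the capacity. The elementary bound is $O(N)$.
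- A layered channel attains the order $\sqrt N$. It does so even with one destination, equal Bernoulli arrival rates and plain retransmissions.
- With other parameters, the same channel makes random linear coding with long blocks better than retransmissions by a factor of order $\sqrt N(1+\log M)$. This order is the largest possible.

We know of no earlier example in this model in which the stable throughput exceeds the capacity by a power of $N$, and of no earlier sublinear bound valid for all channels. Our examples are specially designed MPR channels. They do not address the conjecture for the collision channel.

## II. System model

There are $N$ sources, indexed by $n$, and $M$ destinations, indexed by $m$. Every packet must reach every destination. Time is slotted, and $S(t)$ denotes the set of sources that transmit in slot $t$.

Source $n$ has a fixed transmission probability $p_n$ and draws a Bernoulli$(p_n)$ variable $B_n(t)$ in every slot. It transmits in slot $t$ exactly when it is *backlogged* and $B_n(t)=1$. The transmission policy determines when it is backlogged.

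The channel is given by reception probabilities $q_n^{(m)}(S)$. A packet sent by $n$ in slot $t$ is received at $m$ when
$$U_n^{(m)}(t)\le q_n^{(m)}(S(t)),$$
and is erased otherwise. The variables $U_n^{(m)}(t)$ are uniform on $[0,1]$, and all the variables $U$ and $B$ are independent. By convention, $q_n^{(m)}(S)$ does not depend on whether $n\in S$. We assume that interference does not help:
$$q_n^{(m)}(S)\ge q_n^{(m)}(S')\qquad\text{whenever } S\subseteq S'. \tag{1}$$
For $N=M=2$ this is the model of [1], except that we allow equality in (1).

We compare two rate regions $\mathcal A$ and $\mathcal B$ through the factor
$$\Gamma(\mathcal A,\mathcal B)=\inf\{g>0:\mathcal A\subseteq g\mathcal B\}.$$

## III. Shannon capacity region

### A. General channel

For $x\in[0,1]^N$, let $E_x$ denote expectation over a random set $S$ that contains each source $j$ independently with probability $x_j$. Define
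$$Q_n(x)=\min_m E_x\,q_n^{(m)}(S)$$
and
$$\mathcal C=\bigcup_{p\in[0,1]^N}\{R:\ 0\le R_n\le p_nQ_n(p)\text{ for all }n\}. \tag{2}$$
This is the capacity region, in packets per slot, for asynchronous sources without feedback in the limit of long packets. It is derived in [1, Corollary 2] for $N=M=2$ and in [8] for $M=1$. We take (2) as the definition of $\mathcal C$ for general $N$ and $M$, and all of our results are statements about this set. Note that $\mathcal C$ is closed under decreasing any coordinate.

### B. A layered channel

Let $N\ge8$, and let $d=2^J$ be the power of two with $2d^2\le N<8d^2$. Divide the sources into layers $\Lambda_1,\dots,\Lambda_{J+1}$, where $|\Lambda_k|=2^kd$ for $k\le J$. The first $J$ layers contain $2d^2-2d$ sources, and the remaining sources form $\Lambda_{J+1}$. Put $\Lambda_0=\emptyset$. A layer is *silent* in a slot if none of its sources transmits.

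Choose positive multiples $s_1,\dots,s_J$ of $16^{d+1}$, put $s_{J+1}=s_J$, and set
$$b_k=6/s_k,\qquad \gamma_k=16^k\ \ (k\le J),\qquad \gamma_{J+1}=4^d .$$
For $n\in\Lambda_k$ and every $m$, let
$$q_n^{(m)}(S)=\begin{cases}\gamma_kb_k, & S\cap\Lambda_{k-1}=\emptyset,\\ b_k, & S\cap\Lambda_{k-1}\ne\emptyset\text{ and }k\le J,\\ 0, & S\cap\Lambda_{k-1}\ne\emptyset\text{ and }k=J+1.\end{cases} \tag{3}$$
These probabilities satisfy (1) and are less than $1/2$. Let $\mathbf b$ be the vector whose $n$th coordinate is $b_k$ for $n\in\Lambda_k$. We use two choices of the parameters.

- *Equal scales:* all the $s_k$ are equal, so that all coordinates of $\mathbf b$ are equal.
- *Separated scales:* $s_k=\kappa^k$ for $k\le J$, where $\kappa$ is a multiple of $16^{d+1}$.

We will use the elementary inequalities
$$16^k e^{-3\cdot2^{k-1}}\le1\quad(k\ge1),\qquad 4e^{-3}\le 1/5. \tag{4}$$

**Lemma 1.** For the layered channel with any choice of scales, $\theta\mathbf b\notin\mathcal C$ whenever $\theta\ge48/d$.

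*Proof.* Suppose that $p$ achieves $\theta\mathbf b$ in (2), and let $h_k=\sum_{n\in\Lambda_k}p_n$. Under the product law with marginals $p$, layer $k$ is silent with probability at most $e^{-h_k}$.

We show that $h_k\ge3\cdot2^k$ for $k\le J$. In the first layer $p_n\ge\theta/16$, so $h_1\ge6$. If the claim holds for $k-1$, then (4) gives $Q_n(p)\le2b_k$ for $n\in\Lambda_k$. Hence $p_n\ge\theta/2$ and $h_k\ge24\cdot 2^k$.

A source in the last layer now requires $\theta\le4^de^{-3d}\le5^{-d}$, which is false. ∎

## IV. Stable throughput region

Packets now arrive at the sources as independent Bernoulli processes with rates $\lambda_n$ and wait in infinite buffers. Acknowledgements are instantaneous and error-free. A packet is *released* when it becomes eligible for transmission, and a source is backlogged when it holds a released packet. The two policies of [1] are as follows.

*Retransmissions.* Each packet is released on arrival. The oldest packet is repeated until every destination has received it.

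*Random linear coding.* Packets are released in blocks of $K$, so a source holding fewer than $K$ packets waits. Each transmission is a uniformly random binary linear combination of the oldest block. The block leaves when every destination has collected combinations of rank $K$. We start each buffer with an independent uniform number of packets in $\{0,\dots,K-1\}$, which makes the releases stationary.

The system is *stable* if the queue lengths are bounded in probability, uniformly in time. The stable throughput region of a policy is the set of $\lambda$ that are stable for some $p$. We write $\mathcal S_{\rm ret}$ and $\mathcal S_K$ for the regions of the two policies.

We use Loynes' theorem [13] in the following form. Let $(A(t),D(t))$ be nonnegative, stationary and ergodic, with $EA<ED<\infty$. Then the recursion $W(t+1)=(W(t)-D(t))^++A(t)$ has a finite stationary solution that is a function of the past of the sequence. In this solution the mean amount removed per step is $EA$. Every solution with a finite initial value eventually coincides with it.

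For a bounded process $\xi(t)$, we write $\bar E\xi$ for the limit of $T^{-1}\sum_{t<T}E\xi(t)$. The limit is taken along a fixed free ultrafilter, so it always exists and is linear and monotone in $\xi$. We write $\bar P$ for the corresponding time-averaged probability.

Our outer bound uses little about the policy. Let $A_n(t)$ be the number of packets released at source $n$ at the end of slot $t$. Define $W_n^{(m)}(0)=0$ and
$$W_n^{(m)}(t+1)=\Big(W_n^{(m)}(t)-B_n(t)\,\mathbf 1\{U_n^{(m)}(t)\le q_n^{(m)}(S(t))\}\Big)^++A_n(t). \tag{5}$$
Call a policy *admissible* if it has the following properties.

1. The processes $A_n$ are stationary and ergodic with means $\lambda_n$. They are independent of each other and of the variables $B$ and $U$.
2. The policy is causal: the set of sources backlogged in slot $t$ is determined without using $B(t')$ or $U(t')$ for $t'\ge t$.
3. At the start of slot $t$, source $n$ holds at least $W_n^{(m)}(t)$ released packets, for every $m$.

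The third property says that one reception conveys at most one packet of data. Both policies above are admissible. Indeed, the number of packets released minus the total rank collected by destination $m$ is at least $W_n^{(m)}$, and it is at most the number of released packets still held.

**Theorem 2.** Let $L=\max\{4000,\lceil60\sqrt N\rceil\}$. For any $M$, any channel of Section II and any admissible policy, if $\lambda$ is stable then $\lambda/(12L)\in\mathcal C$.

The proof is given in the Appendix. The dominant systems of [5] bound the interference from above by making sources permanently backlogged. We need a bound from below, and we obtain it from independent virtual queues whose transmissions are nearly always matched by real ones. The mismatches start with probability $2^{-\Omega(L)}$, and the interaction of the queues amplifies them by at most $2^{O(N/L)}$. The square root comes from balancing these two exponents.

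## V. Stable throughput: retransmissions

Put $H=1+\ln M$. We first record that retransmissions never lose more than a factor of order $H$. This is the familiar estimate for a maximum of geometric variables (compare [11]).

**Lemma 3.** On every channel, $\mathcal C\subseteq(H+2)\,\mathcal S_{\rm ret}$.

*Proof.* Let $p$ achieve $R$ in (2), and consider a source with $R_n>0$. We always have $S(t)\subseteq\{j:B_j(t)=1\}$. By (1), given the past and the arrivals, each destination receives the head-of-line packet in a slot with probability at least $R_n$. The service time therefore exceeds $t$ with conditional probability at most $\min\{1,Me^{-R_nt}\}$.

Thus the queue is dominated by one with independent, identically distributed service times of mean at most $1+H/R_n\le(H+1)/R_n$. That queue is stable at rate $R_n/(H+2)$. ∎

We next show that with separated scales, retransmissions suffer this loss in addition to the limit of Lemma 1. The reason is that each layer changes so slowly that it sees only the average behavior of the layer before it.

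**Theorem 4.** Fix $N\ge8$ and $M$. For the layered channel with separated scales and $\kappa$ sufficiently large, $\theta\mathbf b\notin\mathcal S_{\rm ret}$ whenever $\theta\ge3072/(dH)$.

*Proof.* Suppose that $\theta\mathbf b$ is stable under some $p$. Throughout the proof, $o(1)$ denotes a quantity that tends to zero as $\kappa\to\infty$, uniformly in $p$ and $\theta$.

We use an equivalent description of the erasures. Give each packet an independent unit exponential variable for each destination. A transmission with reception probability $q$ adds $-\ln(1-q)\le2q$ to the *credit* of the packet. A destination has the packet once the credit exceeds its variable. By the memoryless property, this gives the correct law for the queues.

The largest of the $M$ variables exceeds $H$ with probability
$$1-\Big(1-\frac1{eM}\Big)^M\ge1-e^{-1/e}>\frac14 .$$
Let $\eta=768/d$ and $\mu_k=\eta b_k/H$, so that $\theta b_k\ge4\mu_k$. At each source of layer $k$ we can therefore *mark* a Bernoulli stream of packets of rate $\mu_k$, each of which needs credit greater than $H$.

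Call $-B_n(t)\ln(1-q_n^{(m)}(S(t)))$ the credit *offered* to source $n$ in slot $t$. Stability requires
$$\bar E[\text{credit offered to }n]\ge\mu_kH=\eta b_k,\qquad n\in\Lambda_k. \tag{6}$$

Let $Y_k(t)$ indicate that layer $k$ is silent, and let $\tilde Y_0=Y_0=1$. For $k=1,\dots,J$ we construct a stationary binary process $\tilde Y_k$ from the marks and the variables $B$ of layer $k$. Its values at two times more than $1/\mu_k$ apart will be independent, and it will satisfy
$$E\tilde Y_k\le e^{-3\cdot2^k},\qquad \bar E(Y_k-\tilde Y_k)^+=o(1). \tag{7}$$

Suppose that $\tilde Y_{k-1}$ has been constructed, and let $n\in\Lambda_k$. The credit offered to $n$ is at most $\alpha(t)+\beta(t)$, where
$$\alpha(t)=2b_kB_n(t)\max\{1,\gamma_k\tilde Y_{k-1}(t)\},$$
$$\beta(t)=2\gamma_kb_kB_n(t)\,(Y_{k-1}(t)-\tilde Y_{k-1}(t))^+ .$$
The process $B_n$ is independent of the earlier layers. Hence $E\alpha\le32p_nb_k$, directly for $k=1$ and by (4) and (7) for $k\ge2$. Also $\bar E\beta=o(1)\,p_nb_k$. For large $\kappa$, (6) therefore forces $p_n\ge\eta/64$.

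Define
$$\Delta_n=\Big\lfloor\frac{H}{64p_nb_k}\Big\rfloor,\qquad\text{so that}\qquad \frac{H}{128p_nb_k}\le\Delta_n\le\frac1{\mu_k}.$$
Let $Z_n(t)=1$ if $B_n(t)=1$ and a marked packet arrived at $n$ in the preceding $\Delta_n$ slots, and let $Z_n(t)=0$ otherwise. Then
$$EZ_n=p_n\big(1-(1-\mu_k)^{\Delta_n}\big)\ge\tfrac12p_n\mu_k\Delta_n\ge\frac{\eta}{256}=\frac3d .$$
Set $\tilde Y_k=\prod_{n\in\Lambda_k}(1-Z_n)$. This process has the required range of dependence, and the first part of (7) follows from the independence of the $Z_n$.

Now suppose that $Z_n(t)=1$ but $n$ does not transmit in slot $t$. Then a marked packet has both arrived and left within the preceding $\Delta_n$ slots, so the sum of $\alpha+\beta$ over these slots exceeds $H$. We bound the two sums separately.

- The sum of $\alpha$ has mean at most $H/2$, and its terms lie in $[0,2\gamma_kb_k]$. For $k=1$ the terms are independent, so its variance is at most $\gamma_1b_1H$. For $k\ge2$ its variance is at most $(1+2/\mu_{k-1})\gamma_kb_kH$. Both bounds are $o(1)$, since $b_k\le 6/\kappa$ and $b_k/\mu_{k-1}=H/(\eta\kappa)$. By Chebyshev's inequality, this sum exceeds $3H/4$ with probability $o(1)$.
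- The sum of $\beta$ has time-averaged mean $\Delta_n\bar E\beta=o(1)$. By Markov's inequality, it exceeds $H/4$ with time-averaged probability $o(1)$.

A union bound over $n\in\Lambda_k$ gives the second part of (7).

Finally, by (7) with $k=J$, the mean credit offered to a source in the last layer is at most
$$2\cdot4^db_{J+1}\big(e^{-3d}+o(1)\big)\le\big(2\cdot5^{-d}+o(1)\big)b_{J+1}.$$
For large $\kappa$ this contradicts (6). ∎

## VI. Stable throughput: random linear coding

We now show that the layered channel can carry a constant multiple of $\mathbf b$. The mechanism is a rare cascade. When one layer falls silent, the next layer is served faster and can empty as well, although it is twice as large. The whole cascade has probability about $4^{-d}$ or more, which is enough to serve the last layer.

**Theorem 5.** On the layered channel, let $p_n=1$ for all $n$ and let $\lambda=\mathbf b/48$.

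(a) With equal scales, random linear coding is stable for every $K\ge1$ with $2^K\ge M$. Retransmissions are stable if $M\le2$.

(b) With separated scales, and any fixed $\kappa$ and $M$, random linear coding is stable for all sufficiently large $K$.

The proof occupies the next three subsections. We assume $2^K\ge M$, and we treat retransmissions as the case $K=1$ with every coefficient equal to 1. Let $\ell_k=Ks_k$. Then $b_k\ell_k=6K$, and a source of layer $k$ has on average $K/8$ arrivals in $\ell_k$ slots.

### A. Queue lengths

No layer affects the layers before it. Conditionally on the entire evolution of the earlier layers, the sources of layer $k$ are therefore independent, and each sees a deterministic sequence $q(t)$ of reception probabilities.

Draw a coefficient vector for each source in every slot, whether or not it is used. Call a set of slots *sufficient* for a source if the vectors that would be received in those slots have rank $K$ at every destination. If a source is backlogged at the start of an interval that contains a sufficient set, then its oldest block leaves by the end of the interval.

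Consider a set of slots with $\sum_tq(t)\ge6K$. A union bound over the destinations and the nonzero binary vectors of length $K$ gives
$$P(\text{not sufficient})\le M2^K\prod_t\big(1-q(t)/2\big)\le(4e^{-3})^K\le5^{-K}. \tag{8}$$
The same bound holds for retransmissions.

Let $X(t)$ be the number of packets held by a source of layer $k\le J$. Since $q(t)\ge b_k$, (8) applies to every interval of $\ell_k$ slots. The number $A$ of arrivals in such an interval satisfies $E2^A\le e^{K/8}$. Separating the cases $X(t)\ge K$ and $X(t)<K$, we obtain
$$E2^{X(t+\ell_k)}\le e^{K/8}\Big[(2^{-K}+5^{-K})\,E2^{X(t)}+2^{K-1}\Big].$$
Here $2^{-K}+5^{-K}\le0.7^K$ and $0.7e^{1/8}<0.8$. For $t<\ell_k$ we have $E2^{X(t)}\le2^{K-1}e^{K/8}$. By induction,
$$E2^{X(t)}\le5\cdot2^{K-1}e^{K/8}\le3\,(2.3)^K\qquad\text{for all }t. \tag{9}$$
This holds conditionally on any evolution of the earlier layers. In particular, the first $J$ layers are stable.

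Let $\tau=4^{-d}\ell_J$. We claim that the last layer is stable provided that
$$P(\Lambda_J\text{ is silent in slots }t,\dots,t+\tau-1)\ge\tfrac12\,4^{-d}\qquad\text{for all large }t. \tag{10}$$

The argument is the usual one for a queue driven by a stable subsystem [9], [10]. The buffer contents and received subspaces of the first $J$ layers form a Markov chain. It is irreducible and aperiodic on the states reachable from the empty state, and by (9) it is positive recurrent. Suppose first that it is stationary, so that (10) holds for every $t$.

Fix a source in the last layer and divide time into frames of $\tau$ slots. Let $A_j$ be its number of arrivals in frame $j$. Let $I_j$ indicate that $\Lambda_J$ is silent throughout frame $j$ and that the frame is sufficient for the source. The sequence $(A_j,I_j)$ is stationary and ergodic. By (8) and (10),
$$E[KI_j]\ge\tfrac25K4^{-d}>\tfrac18K4^{-d}=EA_j .$$
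The queue length at frame boundaries satisfies
$$X_{j+1}\le\max\{X_j-KI_j,\,K-1\}+A_j ,$$
so it is bounded in probability by Loynes' theorem. Our initial law is supported on finitely many states of positive stationary probability, so the conclusion holds for it too. It remains to prove (10).

### B. Equal scales

Write $\ell$ for the common value of the $\ell_k$. Fix a time $t_*\ge\ell$, and let $T_k$ be the last $4^{1-k}\ell$ slots before $t_*$. Let $k\le J$, and condition on an evolution of the earlier layers in which $\Lambda_{k-1}$ is silent throughout $T_k$. We show that each source of layer $k$ is silent throughout $T_{k+1}$ with probability at least $1-4^{-k}$.

By stationarity of the releases, the source releases a block during $T_k$ with probability at most $|T_k|/(8\ell)=4^{-k}/2$.

The set $T_k\setminus T_{k+1}$ consists of $3\cdot4^k$ intervals of length $\ell/16^k$. Since $q(t)=16^kb_k$ there, (8) applies to each of them, independently. Let $F$ be the number of these intervals that are sufficient, and let $X$ be the queue length at the start of $T_k$.

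If no block is released during $T_k$ and the source is backlogged at some time in $T_{k+1}$, then $X-KF\ge K$. By (9) and Markov's inequality,
$$P(X-KF\ge K)\le3\big(1.15\cdot0.7^{3\cdot4^k}\big)^K\le3.45\cdot0.7^{3\cdot4^k}\le4^{-k}/2 .$$
Adding the two probabilities proves the claim.

The sources of a layer are conditionally independent, and $1-y\ge4^{-y}$ for $0\le y\le1/2$. Hence $\Lambda_J$ is silent throughout $T_{J+1}$ with probability at least
$$\prod_{k=1}^J(1-4^{-k})^{2^kd}\ge4^{-d\sum_k2^{-k}}\ge4^{-d}. \tag{11}$$
Since $|T_{J+1}|=4^{-J}\ell\ge\tau$, this proves (10) and part (a).

### C. Separated scales

With separated scales, one silent interval of a layer is too short to empty the next layer. Long blocks, however, are released almost periodically, so a favorable arrangement of their release times repeats many times.

Fix any interval of $8\ell_J$ slots. For each $k\le J$, cut it into *periods* of $8\ell_k$ slots. The last $4^{1-k}\ell_k$ slots of each period form a *quiet zone* of layer $k$, and the $4^{1-k}\ell_k$ slots before them form a *guard zone*. The number of zones does not depend on $K$. Call a source *aligned* if it releases no block in any guard zone or quiet zone of its layer.

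At the start of the interval, the number of unreleased packets at a source is uniform on $\{0,\dots,K-1\}$. By the law of large numbers, the cumulative arrivals differ from their mean by $o(K)$ in probability, uniformly over the interval. On the scale of $K$ slots, the releases in layer $k$ therefore converge to a periodic sequence with period $8\ell_k$ and uniform phase.

The two zones form an arc occupying a fraction $4^{-k}$ of the period, so the source is aligned with probability tending to $1-4^{-k}$. Alignment depends only on the arrivals and the initial buffer contents, so it is independent over sources. By the product bound in (11), all sources of the first $J$ layers are aligned with probability at least $4^{-d}-o(1)$ as $K\to\infty$.

The following two events also hold with probability $1-o(1)$.

(i) Each of these sources holds fewer than $2K$ packets at the start of each of its guard zones. This follows from (9), which gives $P(X\ge2K)\le3(0.575)^K$.

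(ii) For each source in a layer $k\le J$ and each of its guard zones, the slots of that zone lying in quiet zones of layer $k-1$ would be sufficient at reception probability $\gamma_kb_k$. For $k=1$ we take all slots of the zone.

To check (ii) for $k\ge2$, note that a guard zone of layer $k$ is a union of periods of layer $k-1$. A fraction $2\cdot4^{-k}$ of each such period is quiet. The set in question therefore has $8\cdot16^{-k}\ell_k\ge\ell_k/\gamma_k$ slots, and (8) applies. For $k=1$ it has $\ell_1$ slots, and (8) applies again.

Suppose that all these sources are aligned and that (i) and (ii) hold. We show by induction that every layer $k\le J$ is silent in its quiet zones. A source of layer $k$ enters each guard zone with at most one block. That block leaves during the zone, by (ii) and the induction hypothesis. No further block is released before the quiet zone ends.

A quiet zone of layer $J$ has at least $\tau$ slots, and our estimates do not depend on the position of the interval. This proves (10) for large $K$ and completes the proof of Theorem 5. ∎

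### D. Comparison of the regions

**Corollary 6.** Let $N\ge8$. The suprema below are over all channels of Section II with $N$ sources and $M$ destinations.

(a) For every $K\ge1$ with $2^K\ge M$,
$$\frac{\sqrt N}{6600}\le\sup\ \Gamma(\mathcal S_K,\mathcal C)\le48000\sqrt N .$$
The same bounds hold for $\mathcal S_{\rm ret}$ when $M\le2$. The lower bounds are attained with equal arrival rates, and the upper bounds hold for all $K$ and $M$.

(b) For every $M\ge1$,
$$\frac{\sqrt N\,(1+\ln M)}{5\cdot10^5}\le\sup\ \sup_K\ \Gamma(\mathcal S_K,\mathcal S_{\rm ret})\le48000\sqrt N\,(3+\ln M).$$
A single channel gives the lower bound for all sufficiently large $K$.

*Proof.* The upper bounds follow from Theorem 2 and Lemma 3, since $12L\le48000\sqrt N$.

For (a), Lemma 1 and Theorem 5(a) give a factor of at least $d/48^2$. For (b), choose $\kappa$ by Theorem 4 and then $K$ by Theorem 5(b). This gives a factor of at least $dH/(48\cdot3072)$. In both cases we use $d>\sqrt{N/8}$. ∎

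## VII. Discussion

With many sources and multipacket reception, the Shannon capacity region does not bound the stable throughput region even up to a constant factor. Interacting queues can fall silent together far more often than sources that transmit independently, and this requires no control of the transmission probabilities. Theorem 2 limits the effect: on independent links, no admissible policy gains more than the order $\sqrt N$ that plain retransmissions already reach.

Our results also identify a second benefit of random linear coding. The factor $1+\ln M$ in Corollary 6(b) is the familiar one, which arises because a coded packet is useful to many destinations. The factor $\sqrt N$ arises because grouping packets into blocks makes the traffic nearly periodic. It is present even when $M=1$.

We have not tried to optimize the constants. The lower bound in Corollary 6(a) exceeds 1 only for very large $N$, and the rates in the examples are very small. The results therefore describe the worst case over channels, and they do not contradict the two-source comparison in [1]. The proof of Theorem 2 uses the independence of the erasures of different sources, and we make no claim about channels without it.

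## Appendix: Proof of Theorem 2

Assume that the system is stable. By the third property of an admissible policy, $W_n^{(m)}$ is bounded in probability, so the queue (5) has departure rate $\lambda_n$. Since $q_n^{(m)}(S(t))$ is independent of $B_n(t)$ and $U_n^{(m)}(t)$,
$$\lambda_n\le p_n\,\bar E\,q_n^{(m)}(S)\qquad\text{for all }n,m. \tag{12}$$
We extend the sequences $A$, $B$ and $U$ to negative times.

### A. Two lemmas

The first lemma compares a source with a virtual queue that has a constant reception probability $a$.

**Lemma 7.** Fix $n$ and $m$, and let $a$ satisfy $0<\lambda_n<p_na$. There is a stationary binary process $Z$, depending only on $A_n$, $B_n$, $U_n^{(m)}$ and fresh independent randomness, such that $EZ=\lambda_n/a$ and
$$\bar E\big[Z\,\mathbf 1\{n\notin S\}\big]\le\bar E\Big[Z\big(q_n^{(m)}(S)/a-1\big)^+\Big].$$

*Proof.* We drop the indices and write $q=q_n^{(m)}(S(t))$.

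Suppose first that $a\le1$. Let $\tilde W$ be the stationary solution of (5) with $q$ replaced by $a$, and set $Z=B\,\mathbf 1\{\tilde W>0\}$. The departure rate of this queue is $aEZ=\lambda$.

Let $W^\circ$ solve (5) from zero with $q$ replaced by $\max\{a,q\}$, and set $Z^\circ=B\,\mathbf 1\{W^\circ>0\}$. Then $W^\circ\le\tilde W$ and $W^\circ\le W$. Hence $Z^\circ\le Z\,\mathbf 1\{n\in S\}$, and $W^\circ$ also has departure rate $\lambda$. It follows that
$$aEZ=\lambda=\bar E\big[Z^\circ\max\{a,q\}\big]\le a\bar E\big[Z\,\mathbf 1\{n\in S\}\big]+\bar E\big[Z(q-a)^+\big],$$
which is the claim.

Now let $a>1$. Keep each released packet independently with probability $1/a$, and feed the kept packets to a stationary queue $\tilde W$ with service process $B$. Then $Z=B\,\mathbf 1\{\tilde W>0\}$ has mean $\lambda/a$. This queue empties almost surely, and from then on $\tilde W\le W$. The left side of the claimed inequality is therefore zero. ∎

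The second lemma shows that a few missing interferers have little effect. Its last step is the independent-copies argument of Bollobás and Thomason [14].

**Lemma 8.** Let $\varphi\ge0$ be a nonincreasing set function with $E_x\varphi>0$. Let $V$ be a random set that contains each $j$ independently with probability $2Lx_j\le1$. There is a function $\Psi(V)\ge0$ with $E\Psi^L\le1$ such that, for every set $S$,
$$\varphi(S)\le2^{|V\setminus S|/L}\,\Psi(V)\,E_x\varphi .$$

*Proof.* Form $V'$ by keeping each element of $V$ with probability $1/2$. Given $V$, the event $V'\subseteq S$ has probability $2^{-|V\setminus S|}$, and on this event $\varphi(S)\le\varphi(V')$. Thus
$$\varphi(S)^L\le2^{|V\setminus S|}\,E[\varphi(V')^L\mid V].$$
Define $\Psi(V)=E[\varphi(V')^L\mid V]^{1/L}/E_x\varphi$.

The set $V'$ has independent coordinates with probabilities $Lx_j\ge1-(1-x_j)^L$. It can therefore be coupled to contain $L$ independent sets $V_1,\dots,V_L$, each with the product law of marginals $x$. Then $\varphi(V')^L\le\prod_l\varphi(V_l)$, which gives $E\Psi^L\le1$. ∎

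### B. Construction of the transmission probabilities

Start with $x=0$. As long as some source satisfies
$$x_nQ_n(x)<\frac{\lambda_n}{12L}, \tag{13}$$
perform the following step.

At step $i$, choose such a source $n_i$ and a destination $m_i$ that attains the minimum in $Q_{n_i}(x)$. Put
$$a_i=3Q_{n_i}(x),\qquad z_i=\lambda_{n_i}/a_i ,$$
and replace $x_{n_i}$ by $z_i/(2L)$. By (13), the new value is more than twice the old one.

Call the step *valid* if $z_i<p_{n_i}$. For a valid step, let $Z_i$ be the process given by Lemma 7 for $(n_i,m_i,a_i)$. It has mean $z_i$. The families of processes belonging to different sources are independent.

While all steps are valid we have $x_j\le1/(2L)$ for every $j$. Hence $\prod_j(1-x_j)\ge2^{-N/L}$, and
$$q_n^{(m)}(S)\le q_n^{(m)}(\emptyset)\le2^{N/L}E_x\,q_n^{(m)}\qquad\text{for every }S. \tag{14}$$
Together with (12), this shows that $a_i>0$. It also shows that $Q_n(x)$ stays between $2^{-N/L}Q_n(0)$ and $Q_n(0)$. Since the values $z_i$ of a source at least double, each source is chosen in at most $1+N/L$ valid steps. Any $I$ initial valid steps therefore satisfy
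$$I+1\le L^3,\qquad \sum_{i\le I}z_i\le2N. \tag{15}$$

We prove below that every step is valid. The procedure then stops. When it does, (13) fails for every $n$, so $\lambda/(12L)\in\mathcal C$.

### C. Every step is valid

Suppose that steps $1,\dots,I$ are valid, where $I\ge0$, and that there is a step $I+1$. We suppress the time variable and write
$$q_i=q_{n_i}^{(m_i)}(S),\qquad F_i=Z_i\mathbf 1\{n_i\notin S\},\qquad D_i=\sum_{r<i}F_r .$$
Thus $F_i$ indicates a virtual transmission that is not matched by a real one. By (12), it suffices to prove that $\bar Eq_{I+1}<a_{I+1}$.

For $i\le I+1$, let $V_i$ be the set of sources whose latest step $r$ before step $i$ exists and has $Z_r=1$. This set contains each $j$ independently with probability $2Lx_j$, where $x$ is the vector just before step $i$. Also $|V_i\setminus S|\le D_i$. Lemma 8 and (14) give
$$\frac{3q_i}{a_i}\le\min\big\{2^{D_i/L}\Psi_i,\ 2^{N/L}\big\},\qquad E\Psi_i^L\le1. \tag{16}$$

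*A good event.* Put $\sigma_i=z_1+\dots+z_i$ and $\nu_{r,i}=Z_{r+1}+\dots+Z_i$. Let $\mathcal G$ be the event that $\Psi_i\le2$ for all $i\le I+1$ and that
$$\nu_{r,i}\le7(\sigma_i-\sigma_r)+L/7\qquad\text{for all }1\le r<i\le I. \tag{17}$$

To estimate the probability of (17), fix $r$, $i$ and one source. List the steps of that source in $(r,i]$ from latest to earliest. Call their processes $Z_{(1)},Z_{(2)},\dots$, so that their means satisfy $z_{(l)}\le2^{1-l}z_{(1)}$.

Let $c$ be the number of these processes that equal 1. If $c\ge1$, then one of them has index $l\ge c$. Therefore
$$E(4/3)^c\le1+z_{(1)}\sum_{l\ge1}2^{1-l}\big((4/3)^l-1\big)=1+2z_{(1)} .$$
Multiplying over the sources gives $E(4/3)^{\nu_{r,i}}\le e^{2(\sigma_i-\sigma_r)}$.

Since $(4/3)^7>e^2$, each inequality in (17) fails with probability at most $(3/4)^{L/7}\le2^{-L/17}$. Also $P(\Psi_i>2)\le2^{-L}$. By (15),
$$\rho:=\bar P(\mathcal G^c)\le(I+1)^2\,2^{-L/17}\le L^6\,2^{-L/17}. \tag{18}$$

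*Unmatched transmissions.* Let $f_i=\bar EF_i$ for $i\le I$. Lemma 7 and (16) give
$$f_i\le\bar E\big[\mathbf 1_{\mathcal G}Z_i(2^{D_i/L}-1)\big]+2^{N/L}\rho . \tag{19}$$
We expand the last factor in the expectation as a telescoping sum. Using $2^{1/L}-1\le1/L$ and $F_s\le Z_s$,
$$2^{D_i/L}-1=\sum_{r<i}\big(2^{F_r/L}-1\big)2^{(F_{r+1}+\dots+F_{i-1})/L}\le\frac1L\sum_{r<i}F_r\,2^{\nu_{r,i}/L}. \tag{20}$$

Introduce the weights $w_i=2^{-49\sigma_i/L}$. On $\mathcal G$, (17) gives $w_i\le2w_r\,2^{-7\nu_{r,i}/L}$. As $i$ runs over the indices greater than $r$ with $Z_i=1$, the numbers $\nu_{r,i}$ are distinct positive integers. Hence, on $\mathcal G$,
$$\frac1L\sum_{i>r}w_iZ_i\,2^{\nu_{r,i}/L}\le\frac{2w_r}{L}\sum_{\nu\ge1}2^{-6\nu/L}\le\frac{w_r}{3\ln2}\le\frac{w_r}2 . \tag{21}$$

Multiply (19) by $w_i$, sum over $i\le I$, and apply (20) and (21). This yields
$$\sum_iw_if_i\le\frac12\sum_rw_rf_r+I\,2^{N/L}\rho .$$
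By (15), every weight is at least $2^{-98N/L}$. Therefore
$$\bar ED_{I+1}=\sum_{i\le I}f_i\le2I\,2^{99N/L}\rho . \tag{22}$$

*Conclusion.* By (16), the ratio $3q_{I+1}/a_{I+1}$ is at most 2 on the event $\mathcal G\cap\{D_{I+1}=0\}$, and it is always at most $2^{N/L}$. Using (15), (18) and (22),
$$\frac{3\bar Eq_{I+1}}{a_{I+1}}\le2+(2I+1)\,2^{100N/L}\rho\le2+2L^9\,2^{100N/L-L/17}.$$
Since $N\le L^2/3600$, the last exponent is at most $L/36-L/17\le-L/33$. For $L\ge4000$ we have $2L^9\,2^{-L/33}<1$. Thus $\bar Eq_{I+1}<a_{I+1}$, and step $I+1$ is valid. ∎
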